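\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newenvironment{proof}{\par\medskip\noindent{\it Proof}: }{\hfill$\square$\par\medskip}
\def\mH{\mathcal{H}}
\def\mP{\mathcal{P}}
\def\mC{\mathcal{C}}
\def\bn{\mathbf{n}}
\def\bL{\mathbf{L}}
\def\bR{\mathbf{R}}
\def\w{\omega}
\def\Gr{\Gamma_{\mH'_\gamma}}
\def\hf{\tfrac12}

\begin{document}

\title{The Exact Complexity of Wide Binary Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite sample in $[0,B]$ is $\gamma$-wide for a binary function $h$ if all its points are at distance at least $\gamma$ from the discontinuities of $h$. The $\gamma$-wide samples of size $\ell$ form the \emph{hyperset} of $h$. Ratsaby used the Sauer--Shelah lemma to estimate the number of dichotomies that hypersets induce on a collection of samples with $m$ points in all. We determine this growth function exactly, for all $m$ and $\ell$, when $B/\gamma>9$, and also when $B/\gamma>4$ is not an integer. For $m>B/\gamma+1$ it is read off from the coefficients of an explicit product of polynomials. For every $B/\gamma>1$ and fixed $\ell$ it equals $2^{\lfloor k/2\rfloor}(m/k)^k+O(m^{k-1})$, where $k=\lceil B/\gamma\rceil-1$. The earlier estimate turns out to fail for some parameter values. Where it has the correct degree in $m$, its leading coefficient is too large by a factor exponential in $B/\gamma$.
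\end{abstract}

\section{Overview}

Fix $B>0$ and put $X=[0,B]$. Let $\mH$ consist of the functions $h:X\to\{-1,+1\}$ that have one-sided limits everywhere. As in \cite{R08}, we extend $h$ by the value $h(0)$ to the left of $X$ and by $h(B)$ to the right. The \emph{width} of $h$ at a point $x$, and on a finite \emph{sample} $S\subset X$, are
\[
\w_h(x)=h(x)\sup\{a\ge0: h\text{ is constant on }[x-a,x+a]\},\qquad
\w_S(h)=\min_{x\in S}|\w_h(x)|.
\]
Anthony and Ratsaby \cite{AR10} introduced sample width as an analogue of the margin and derived generalization error bounds from it. They later extended this approach to finite metric spaces \cite{AR14}. Ratsaby studied the complexity of the family of large-margin samples over a finite domain in \cite{R04,R06}, and that of the wide samples of $\mH$ in \cite{R08}. The estimate in \cite{R08} rests on the observation that the points of large width form a union of boundedly many intervals, to which the Sauer--Shelah lemma \cite{Sa,Sh} applies. We know of no later sharpening of it.

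Here we compute this complexity exactly. Our starting point is the same union of intervals, but we keep track of the distance that must separate the intervals. It forces the extremal point sets to consist of small clusters that behave independently of each other.

\section{Introduction}

We use the definitions of \cite{R08}. Write $\mathbb{S}_\ell$ for the family of $\ell$-element subsets of $X$. Given $\gamma>0$, each $h\in\mH$ has a \emph{hyperset}
\[
A_{\gamma,h}=\{S\in\mathbb{S}_\ell:\w_S(h)\ge\gamma\},
\]
and the indicator functions of the hypersets make up the \emph{hyperclass} $\mH'_\gamma$. The size of a finite collection $\zeta\subset\mathbb{S}_\ell$ is measured by the number of points that its samples cover. Thus, for $m\geq\ell$, the \emph{growth function} is
\[
\Gr(m)=\max\Big\{\big|\{A_{\gamma,h}\cap\zeta:h\in\mH\}\big|:\ \zeta\subset\mathbb{S}_\ell,\ \Big|\bigcup_{S\in\zeta}S\Big|=m\Big\}.
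\]
Theorem 1 of \cite{R08} gives as an upper bound for it the quantity
\begin{equation}\label{old}
2\sum_{i=0}^{2\lfloor B/(2\gamma)\rfloor}\binom{m-\ell}{i}.
\end{equation}

Our formula involves two sequences of polynomials. A \emph{segment} of a finite ordered set is a set of consecutive elements, possibly empty. The initial segments and the segments of an $n$-element set are counted, according to size, by
\[
U_n=1+y+\dots+y^n\qquad\text{and}\qquad V_n=1+\sum_{j=1}^n(n-j+1)y^j,
\]
respectively. For a polynomial $F$ and an integer $t$, let $\tau_t(F)$ be the sum of the coefficients of $y^j$ in $F$ over $j\ge t$. For $K\ge1$ put
\[
W_{K,n}=\prod_{i=0}^{K-1}V_{\lfloor(n+i)/K\rfloor}.
\]
The indices in this product add up to $n$ and differ by at most one. Define $\Phi_1(m,\ell)=\tau_\ell(U_m)$ and
\[
\Phi_{2K}(m,\ell)=\tau_\ell(W_{K,m}),\qquad
\Phi_{2K+1}(m,\ell)=\max_{0\le a\le m}\tau_\ell(U_aW_{K,m-a}).
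\]

\section{Main result}

\begin{theorem}\label{main}
Let $B,\gamma>0$ and let $1\le\ell\le m$ be integers. Put $\rho=B/\gamma$ and $k=\lceil\rho\rceil-1$.
\begin{enumerate}
\item[(a)] If $m\le\rho+1$ then $\Gr(m)=1+\sum_{j=\ell}^m\binom mj$.
\item[(b)] Suppose that $\rho>9$, or that $\rho>4$ and $\rho$ is not an integer. If $m>\rho+1$ then
\[
\Gr(m)=1+\Phi_k(m,\ell).
\]
\item[(c)] For every $\rho>1$ we have $1+\Phi_k(m,\ell)\le\Gr(m)\le1+\Phi_{\lfloor\rho\rfloor+1}(m,\ell)$. Moreover, as $m\to\infty$ with $\rho$ and $\ell$ fixed,
\[
\Gr(m)=2^{\lfloor k/2\rfloor}\left(\frac mk\right)^k+O(m^{k-1}).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Under the hypotheses of (b),
\[
\Gr(m)\le\min\left\{2^{\lfloor k/2\rfloor}\Big(1+\frac mk\Big)^k,\ 1+\binom{m-\ell+k}{k}\right\}.
\]
The first bound follows from $U_n(1)=1+n$, $V_n(1)\le2(1+n/2)^2$ and the inequality of arithmetic and geometric means. For the second, read the coefficients of $U_n$ and $V_n$ from the top. They are at most those of $(1-z)^{-1}$ and $(1-z)^{-2}$, with equality in the first $n$ places. By Claim \ref{prod} below, the second bound is therefore attained when $m\ge\lceil k/2\rceil(m-\ell+1)$.
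\end{remark}

\begin{remark}\rm
To compare with (\ref{old}), fix $\ell$, let $K=\lfloor\rho/2\rfloor\ge1$ and let $m\to\infty$. If $\rho=2K$, then (\ref{old}) is too large by a factor of order $m$. If $2K<\rho\le2K+1$, its ratio to $\Gr(m)$ tends to $2(2K^2)^K/(2K)!$, which grows like $(e^2/2)^K/\sqrt{\pi K}$. If $2K+1<\rho<2K+2$, the true degree is $2K+1$, so (\ref{old}) is not an upper bound. The extra degree comes from the ends of $X$.

The bound can also fail when $m$ is close to $\ell$. Take $B=5$, $\gamma=1$ and the three pairs from $\{1.25,\,2.5,\,3.75\}$. Placing discontinuities at none, one or all of these points gives five dichotomies, whereas (\ref{old}) equals $4$. This contradicts Claim 1 of \cite{R08}, according to which making the samples disjoint cannot lower the count. We use no result of \cite{R08} below.
\end{remark}

\begin{remark}\rm
Part (b) needs some restriction on $\rho$. For $B=5$, $\gamma=1$ and $\ell=1$, the points $0,1,\frac32,2,3,4,5$ give $84$ dichotomies, while $1+\Phi_4(7,1)=77$. For the values of $\rho$ excluded from (b) we claim only (a) and (c).
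\end{remark}

The proof uses two orders on polynomials with non-negative coefficients. We write $F\le G$ for coefficientwise inequality, and $F\preceq G$ for the weaker condition that $\tau_t(F)\le\tau_t(G)$ for all $t$. Both are preserved under multiplication by a polynomial $H=\sum h_sy^s$ with $h_s\ge0$; for the second, note that $\tau_t(FH)=\sum_sh_s\tau_{t-s}(F)$. A \emph{product of order $j$} is a polynomial
\[
U_{a_1}\cdots U_{a_p}V_{b_1}\cdots V_{b_q},\qquad p+2q=j,
\]
where indices may be zero. Let $\mP_j$ be the set of those $F$ for which $F\preceq G$ for some convex combination $G$ of products of order $j$, each of the same degree as $F$. Then
\begin{equation}\label{mult}
\mP_i\,\mP_j\subseteq\mP_{i+j}.
\end{equation}

\begin{proof}
By scaling, take $\gamma=1$ and $X=[0,\rho]$. We first restate the problem as a count of subsets of an ordered set, and obtain the lower bound. For the upper bound we move the points to integer or half-integer positions and then use convexity to reach a few special arrangements.

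A \emph{configuration of length $r$} is a sequence of points $x_1\le\dots\le x_m$ in $[0,r]$. Points with different indices count as different even if their positions coincide. We add the \emph{sentinels} $x_0=-1$ and $x_{m+1}=r+1$. For $0\le i<j\le m+1$, call $x_i$ and $x_j$ \emph{neighbours} if $j=i+1$, and \emph{linked} if they are neighbours or $x_j-x_i\ge2$. A set $T\subseteq\{x_1,\dots,x_m\}$ is \emph{admissible} if any two successive elements of $T\cup\{x_0,x_{m+1}\}$ are linked. The \emph{enumerator} of the configuration is $F=\sum_Ty^{|T|}$, summed over admissible $T$. It has degree $m$. A change of the positions, or of $r$, that preserves the order and all links can only increase $F$.

\begin{claim}\label{red}
$\Gr(m)=1+\max\tau_\ell(F)$, where the maximum is over the enumerators of configurations of length $\rho$ with $m$ distinct positions.
\end{claim}
\begin{proof}
By compactness, each $h\in\mH$ has a finite set $D\subset X$ of discontinuities, and $|\w_h(x)|=\operatorname{dist}(x,D)$. Every finite $D\subset X$ occurs: let $h=-1$ exactly on $D$. Fix $P=\{x_1<\dots<x_m\}\subset X$. We show that the sets $T=\{x\in P:\operatorname{dist}(x,D)\ge1\}$ are exactly the admissible ones.

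Let $u,v$ be successive elements of $T\cup\{x_0,x_{m+1}\}$ with a point $x\in P$ between them. Then $x\in(t-1,t+1)$ for some $t\in D$. This interval contains neither $u$ nor $v$, so $v-u\ge2$. Conversely, let $T$ be admissible. Each $x\in P\setminus T$ lies between successive elements $u,v$ with $v-u\ge2$. Put into $D$ the point of $[u+1,v-1]\subseteq X$ nearest to $x$. It is at distance less than $1$ from $x$ and at least $1$ from $T$, as required.

A sample $S\subseteq P$ belongs to $A_{1,h}$ exactly when $S\subseteq T$. Among collections with union $P$, the collection of all $\ell$-subsets has the most dichotomies. On it, the sets $T$ with $|T|\ge\ell$ select distinct non-empty subcollections. All other admissible sets, among them $\emptyset$, select the empty one.
\end{proof}

For the points $0,1,\dots,m-1$ with $m\le\rho+1$, all pairs are linked. This proves (a).

\begin{claim}\label{prod}
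For $j\geq 1$, the maximum of $\tau_\ell$ over products of order $j$ and degree $m$ is $\Phi_j(m,\ell)$. Hence $\tau_\ell(F)\le\Phi_j(m,\ell)$ for every $F\in\mP_j$ of degree $m$.
\end{claim}
\begin{proof}
In an ordered set of size $a+b$, a final segment of the first $a$ elements and an initial segment of the last $b$ together form a segment. So $U_aU_b\le V_{a+b}$, and we may assume that there is at most one factor $U$. It remains to balance the factors $V$. Since $V_{n+1}=V_n+yU_n$, for $0\le a\le c$ we have
\begin{align}
V_{a+1}V_c-V_aV_{c+1}&=y\,(U_aV_c-U_cV_a)\nonumber\\
&=y\,(U_aV_{c-a}-U_c)+y^2\sum_{i=1}^a(U_aU_{c-i}-U_{a-i}U_c)\ \ge\ 0.\label{lc}
\end{align}
Indeed, the coefficients of $U_aV_{c-a}$ up to degree $c$ are at least $1$. Also, the coefficient of $y^s$ in $U_pU_q$ is $1+\min\{p,q,s,p+q-s\}$ for $0\le s\le p+q$, which makes each summand non-negative. By (\ref{lc}), two indices differing by at least $2$ may be moved closer together.
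\end{proof}

Inequality (\ref{lc}) is an instance of the property known as strong $q$-log-concavity (see \cite{Sag}).

A vector $\bn=(n_0,\dots,n_r)$ of non-negative integers defines the \emph{block configuration} of length $r$ that has $n_j$ points at position $j$. We write $F(\bn)$ for its enumerator. For $k=2K$ and $k=2K+1$, respectively, consider the block configurations of length $k$ given by
\begin{equation}\label{ext}
(0,b_1,0,b_2,\dots,0,b_K,0)\qquad\text{and}\qquad(a,0,b_1,0,\dots,b_K,0).
\end{equation}
Any choice of a segment in each block $b_i$, and of an initial segment in the block $a$, is admissible. Replacing $x_i$ by $x_i+i(\rho-k)/(m+1)$ preserves links and yields distinct positions in a configuration of length $\rho$. Therefore, for $\rho>1$,
\begin{equation}\label{low}
\Gr(m)\ge1+\Phi_k(m,\ell).
\end{equation}

We turn to upper bounds. For a set $Y$ of points of a configuration, let $F_Y$ count by size the distinct sets $T\cap Y$ with $T$ admissible. Its degree is $|Y|$. An interval in the subscript stands for the set of points in it. For any partition of the points,
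\begin{equation}\label{split}
F\le F_{Y_1}\cdots F_{Y_q}.
\end{equation}

\begin{claim}\label{win}
If $Y$ is a segment of diameter less than $2$, then every admissible set meets $Y$ in a segment, so $F_Y\le V_{|Y|}$. For each integer $j\ge0$, both $F_{[0,j)}$ and $F_{(r-j,r]}$ belong to $\mP_j$.
\end{claim}
\begin{proof}
Within $Y$ only neighbours are linked, which gives the first statement. The same holds for $x_0$ together with the points in $[0,1)$, so an admissible set meets these points in an initial segment. Cut $[0,j)$ into half-open intervals of length $2$, preceded by $[0,1)$ if $j$ is odd. The other end is symmetric.
\end{proof}

Taking $j=\lfloor\rho\rfloor+1$ and using (\ref{low}) gives the two inequalities in (c). To close the gap between them we shift points between adjacent positions, in the spirit of the weight-shifting argument of Motzkin and Straus \cite{MS}.

\medskip\noindent{\bf Procedure M}:
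{\em Let $Y$ be a segment consisting of all the points in $[s,s+1]$, with $a$ points at $s$, $e\in\{0,1\}$ points at $s+\hf$, and $N-a$ points at $s+1$. Vary $a$, keeping $N$, $e$ and all points outside $Y$ fixed. Denote the resulting enumerators by $F_a$.}

\begin{claim}\label{conv}
For every $t$, the function $a\mapsto\tau_t(F_a)$ is convex on $1\le a\le N-1$. If the two neighbours of $Y$ are at $s-\hf$ and $s+\frac32$, it is convex on $0\le a\le N$. In either case, if the enumerators at both ends of the range are in $\mP_j$, then so are all those in between.
\end{claim}
\begin{proof}
Number the points of $Y$ from $1$ to $N+e$. Fix $T\setminus Y$, and let $u$ and $v$ be the nearest elements of $T\cup\{x_0,x_{m+1}\}$ before and after $Y$. Links not involving $Y$ do not depend on $a$, so the choice $T\cap Y=\emptyset$ contributes a constant. Otherwise $T\cap Y$ is a segment $\{i,\dots,i'\}$. It suffices to prove, for each $t'\ge0$, convexity of the number of pairs $(i,i')$ such that $i'-i\ge t'$, $i$ is linked to $u$, and $i'$ is linked to $v$.

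If $u\le s-2$ or $u>s-1$, the set of $i$ linked to $u$ does not depend on $a$. Otherwise it is $\{i:i>a+\delta\}$ for a fixed $\delta\in\{0,e\}$, together with the point $1$ if $u$ is a neighbour of $Y$. This union is disjoint when $a\ge1$; under the second hypothesis such a $u$ is not a neighbour of $Y$ at all. So on the stated range the permitted $i$ form a disjoint union of a fixed set and, possibly, a moving set $\{i>a+\delta\}$. Symmetrically, the permitted $i'$ form a disjoint union of a fixed set and, possibly, a moving set $\{i'\le a+\delta'\}$ with $\delta'\in\{0,e\}$.

The number of pairs from the two fixed sets is constant. So is the number from the two moving sets, for which $a+\delta<i\le i'\le a+\delta'$. The mixed pairs contribute $\sum_{i>a+\delta}g(i)$ with $g$ non-increasing, and $\sum_{i'\le a+\delta'}g'(i')$ with $g'$ non-decreasing, where $g$ and $g'$ do not depend on $a$. Both sums are convex in $a$.

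Finally, the weights that express $a$ as a convex combination of the ends of the range do not depend on $t$. Hence $F_a$ is $\preceq$ the same combination of the two extreme enumerators.
\end{proof}

If a vector ends with the entry $1$, its right sentinel is linked to every point, and likewise at the left end. In particular $F(1)=1+y$ and
\begin{equation}\label{tri}
F(1,a,1)=V_{a+2}+y^2\qquad(a\ge1),
\end{equation}
the extra set consisting of the first and last points. If $\bn$ ends with $1$ and $\bn'$ begins with $1$, then in the concatenation $\bn\bn'$ every pair straddling the junction is linked. Hence
\begin{equation}\label{cat}
F(\bn\bn')=F(\bn)F(\bn').
\end{equation}
The next claim handles the arrangements to which Procedure M leads.

\begin{claim}\label{loc}
Let $a\ge2$.
\begin{enumerate}
\item[(i)] If $c\ge1$, then $F(1,a,1,c,1)\le V_{a+1}V_{c+2}$ and $F(a,1,c,1)\le U_aV_{c+2}$.
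\item[(ii)] If $c\ge2$, then $F(1,a,1,1,c,1)\le U_1V_{a+1}V_{c+2}$ and $F(a,1,1,c,1)\le V_{a+1}V_{c+2}$.
\end{enumerate}
\end{claim}
\begin{proof}
In each part let $o$ be the first point of the longer configuration. Treating $o$ as a sentinel identifies the admissible sets containing $o$ with the admissible sets of the shorter configuration. We compare the admissible sets with a family $\mC$ counted by the first product, whose members containing $o$ are counted by $y$ times the second. Call a set \emph{surplus} if it is admissible and not in $\mC$, and \emph{spare} if it is in $\mC$ and not admissible. For each size we need at least as many spare sets as surplus sets, both in total and among the sets containing $o$.

(i) Name the blocks $\{o\},A,\{p\},C,\{q\}$. Let $\mC$ consist of the sets meeting both $\{o\}\cup A$ and $\{p\}\cup C\cup\{q\}$ in segments. A surplus set is the union of $\{p,q\}$ with a final segment of $A$, with $\{o\}$, or with $\{o\}\cup A$. So there is one surplus set without $o$ of each size $2,\dots,a+2$, and there are two with $o$, of sizes $3$ and $a+3$.

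Now take the first $i$ points of $A$, where $1\le i\le a-1$, and the first one, two or three points of $\{p\}\cup C\cup\{q\}$. With or without $o$ this set is spare, because the $i$th point of $A$ is not linked to $p$. We obtain all sizes $2,\dots,a+2$ without $o$, and all sizes $3,\dots,a+3$ with $o$.

(ii) Name the blocks $\{o\},A,\{p\},\{p'\},C,\{q\}$. Let $\mC$ consist of the sets meeting both $A\cup\{p\}$ and $\{p'\}\cup C\cup\{q\}$ in segments. A surplus set meets the latter in $\{p',q\}$. By (\ref{tri}) and (\ref{cat}), the number $\sigma_s$ of surplus sets of size $s+2$ is
\[
\sigma_0=1,\qquad\sigma_1=\sigma_2=a+2,\qquad\sigma_s=a+3-s\quad(3\le s\le a+2).
\]
It is enough to find this many spare sets that contain $o$. Let $I$ be a non-empty segment of $A\cup\{p\}$ that starts at a point of $A$ other than the first, and let $I'$ be any segment of $\{p'\}\cup C\cup\{q\}$. Then $\{o\}\cup I\cup I'$ is spare. There are $a-1$ choices of $I$ of size $1$, and $a+1-i$ of size $i$ for $2\le i\le a$. There are at least $1$, $4$ and $2$ choices of $I'$ of sizes $0$, $1$ and $3$. Choose the sizes as follows:
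\[
\begin{array}{c|c|c}
s&(|I|,|I'|)&\text{lower bound on the number of spare sets}\\\hline
0&(1,0)&a-1\\
1,\,2&(s,1)&4(a-1)\\
3&(1,3)&2(a-1)\\
4\le s\le a+2&(s-2,3)&2(a+3-s)
\end{array}
\]
Since $a\ge2$, each count is at least $\sigma_s$.
\end{proof}

\begin{claim}\label{block}
If $r\ge4$ and $\bn=(n_0,\dots,n_r)\ne(1,\dots,1)$, then $F(\bn)\in\mP_r$.
\end{claim}
\begin{proof}
If some $n_j=0$, apply (\ref{split}) and Claim \ref{win} to $[0,j)$ and $(j,r]$. So let all entries be positive, and call an entry \emph{large} if it is at least $2$. Claim \ref{conv} reduces two adjacent large entries with sum $N$ to the cases $(1,N-1)$ and $(N-1,1)$. By induction on the number of large entries, we may assume that no two are adjacent. At least one remains.

Suppose that $n_j$ is large, and that either $j\le r-4$, or $j=r-3$ and $n_r=1$. If $n_{j+3}=1$, the entries starting at $n_j$ read $(a,1,c,1)$; put $j'=j+3$. Otherwise they read $(a,1,1,c,1)$ with $c\ge2$; put $j'=j+4$. If $j\ge1$, they are preceded by $n_{j-1}=1$. Since an end entry $1$ removes any condition from the sentinel on that side, admissible sets restrict to admissible sets of the corresponding vector of Claim \ref{loc}. That claim gives $F_{[0,j']}\in\mP_{j'}$ if $j=0$, and $F_{[j-1,j']}\in\mP_{j'-j+1}$ if $j\ge1$. Apply Claim \ref{win} to $(j',r]$ and, if $j\ge1$, to $[0,j-1)$. The orders add up to $r$, so $F(\bn)\in\mP_r$ by (\ref{mult}) and (\ref{split}).

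By reflection we are also done if some $n_j$ with $j\ge4$ is large, in particular if $n_r$ is large. This settles every vector that has a large entry with $j\le r-3$ and, by reflection again, with $j\ge3$. Only $\bn=(1,1,a,1,1)$ is left. By (\ref{cat}) it has the same enumerator as $(1,a,1,1,1)$, which has been covered.
\end{proof}

Suppose that $\rho>4$ is not an integer. The map $x\mapsto\lfloor x\rfloor$ preserves links and turns a configuration of length $\rho$ into a block configuration of length $k$. If $m>\rho+1$, its entries are not all $1$. Claims \ref{red}, \ref{prod} and \ref{block}, together with (\ref{low}), prove (b) in this case.

Suppose next that $\rho=d$ is an integer, so that $k=d-1$. Rounding down would now give one block too many. Instead we keep the points at integer positions fixed and move every other point $x$ to $\lfloor x\rfloor+\hf$. This map is monotone and commutes with integer shifts, so it preserves links. The result is a \emph{half-integral} configuration, by which we mean that all positions are multiples of $\hf$ and each integer carries at most one point. Part (b) thus follows from the next claim, whose proof uses one more operation.

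\medskip\noindent{\bf Procedure S}:
{\em Given a half-integral configuration and a vacant integer $j\in[0,d]$, move every point that lies at an integer of the same parity as $j$ by $\hf$ towards $j$. The sentinels stay fixed.}
\medskip

This also preserves links. Indeed, let $v-u\ge2$. If $u$ moves right and $v$ moves left, then $v-u\ge4$ before the move. In all other cases the distance drops by at most $\hf$, so only $v-u=2$ matters. If $u$ then moves right, we have $v\le j$, hence $v<j$ because $j$ is vacant, and $v$ moves right too. The case in which $v$ moves left is symmetric.

\begin{claim}\label{half}
The enumerator $F$ of a half-integral configuration of integer length $d\ge10$ with $m\ge d+2$ points belongs to $\mP_{d-1}$.
\end{claim}
\begin{proof}
For an occupied integer $t\in[0,d]$, let $\bL(t)$ list the numbers of points in $[0,1),\dots,[t-1,t),\{t\}$, and let $\bR(t)$ list those in $\{t\},(t,t+1],\dots,(d-1,d]$. The first vector has $t+1$ entries and ends with $1$. The second has $d-t+1$ entries and begins with $1$. Rounding down and up, respectively, gives
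\begin{equation}\label{LR}
F_{[0,t]}\le F(\bL(t)),\qquad F_{[t,d]}\le F(\bR(t)).
\end{equation}

\smallskip\noindent{\em Case 1: every integer in $[0,d]$ is occupied.}
Let $J$ be the set of integers $j$ for which $j+\hf$ is occupied. It is non-empty since $m\ge d+2$. By Claim \ref{conv} with $e=1$ and induction on $|J|$, we may assume that $J$ contains no two consecutive integers.

Suppose first that $J=\{j\}$. Consider the $n\ge5$ points in $[j-1,j+2]$, including a sentinel if $j=0$ or $j=d-1$. The subsets of these points whose successive elements are linked are the segments and the five sets
\[
\{j-1,j+1\},\quad\{j-1,j+2\},\quad\{j,j+2\},\quad\{j-1,j,j+2\},\quad\{j-1,j+1,j+2\}.
\]
They are counted by $Z=V_n+3y^2+2y^3$. Thus $F_{[j-1,j+2]}\le Z$ if $1\le j\le d-2$. If $j=0$, each $T\cap[0,2]$ is counted both with and without the sentinel, so $(1+y)F_{[0,2]}\le Z$. The case $j=d-1$ is symmetric. In all cases (\ref{split}) gives $F\le Z(1+y)^{d-3}$.

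By (\ref{lc}), the polynomial $V_3V_{n-1}-V_2V_n=y(U_2V_{n-1}-U_{n-1}V_2)$ has non-negative coefficients. Those of $y^2,\dots,y^5$ are $n-3$, $2n-6$, $3n-10$, $3n-13$, hence at least $2,4,5,2$. Also $V_2=(1+y)^2$ and
\[
y^2V_3-(3y^2+2y^3)V_2=-2y^2-5y^3-5y^4-y^5.
\]
Adding, we get $V_3(V_{n-1}+y^2)-(1+y)^2Z\ge y^5-y^3$ coefficientwise. By (\ref{tri}) this implies $(1+y)^2Z\preceq V_3F(1,n-3,1)$. Then (\ref{cat}) and Claim \ref{block} give
\[
F\preceq V_3\,F(1,n-3,1,1,1)\,U_1^{\,d-7}\in\mP_2\,\mP_4\,\mP_{d-7}\subseteq\mP_{d-1}.
\]

Now let $j=\min J<j'=\max J$. For any integer $t\notin J$ with $j<t<j'$ we have
\begin{equation}\label{cut}
F\le F(\bL(t))\,F(\bR(t+1)),
\end{equation}
and each of the two vectors has a large entry. If $j'\ge5$ and $j\le d-6$, we can choose such a $t$ in $[4,d-5]$. Indeed, $[j+1,j'-1]\cap[4,d-5]$ is non-empty, so it contains $j+1$, or $j'-1$, or both $4$ and $5$. Claim \ref{block} then yields $F\in\mP_{t+(d-t-1)}$.

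Otherwise we may assume, by reflection, that $j'\le4$. Take $t=j+1\le3$. The last $d-5\ge5$ entries of $\bR(t+1)$ equal $1$. Transfer $4-t\le3$ of them to the end of $\bL(t)$. By (\ref{cat}) the product in (\ref{cut}) is unchanged. The vectors now have $5$ and $d-4$ entries, so Claim \ref{block} yields $F\in\mP_{4+(d-5)}$.

\smallskip\noindent{\em Case 2: some integer in $[0,d]$ is vacant.}
Procedure S vacates all integers of its parity. If an integer of the other parity is vacant, apply the procedure again. No integer is then occupied, and moving $x_1,\dots,x_m$ left by $\hf$ gives a block configuration of length $d-1$ with all links preserved. Claim \ref{block} applies to it.

We may therefore assume that the occupied integers form one full parity class $E$ in $[0,d]$. By Claim \ref{conv} with $e=0$ and induction, we may also assume that whenever $c,c+2\in E$, at most one of $c+\hf$ and $c+\frac32$ is occupied. Let $c$ be the least element of $E$ with no point at $c+\frac32$; the largest element of $E$ has this property. There is no point at $c-\frac32$ either. This is clear if $c\le1$, and otherwise minimality shows that $c-\hf$ is occupied. So all points lie in
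\[
[0,c-2]\cup Y\cup[c+2,d],\qquad Y=[c-\hf,c+\hf].
\]

Suppose that $c\ge1$ and $c-\hf$ is vacant. Map $x\le c-2$ to $\lfloor x\rfloor$ and $x\ge c$ to $\lceil x\rceil-1$, sentinels included. Links within each group survive. Points in different groups end up at distance at least $2$, except for those at $c-2$ and $c$, which are neighbours. We obtain a block configuration of length $d-1$, and Claim \ref{block} applies. The situation where $c\le d-1$ and $c+\hf$ is vacant is symmetric. So assume that each of $c\pm\hf$ is occupied if it lies in $[0,d]$.

Let $\bn=\bL(c-2)\bR(c+2)$, omitting a vector whose argument is outside $[0,d]$. By (\ref{split}), (\ref{cat}) and (\ref{LR}), we have $F\le F_YF(\bn)$. If $1\le c\le d-1$, then $\bn$ has $d-2$ entries and $F_Y\in\mP_2$. If $c\in\{0,d\}$, then $\bn$ has $d-1$ entries and $F_Y\in\mP_1$. Either way Claim \ref{block} gives $F\in\mP_{d-1}$, unless all entries of $\bn$ are $1$.

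In that last event, round down the points in $[0,c-2]$ and the first point at $c-\hf$, if there is one. Round up the points in $[c+2,d]$ and the last point at $c+\hf$, if there is one. Links are preserved, and each integer in $[0,d]$ now carries exactly one point. This is Case 1.
\end{proof}

It remains to prove the asymptotic formula in (c). For the lower bound, take a product of degree $m$ with $\lfloor k/2\rfloor$ factors $V$ of index $2m/k+O(1)$ and, for odd $k$, one factor $U$ of index $m/k+O(1)$. Its value at $y=1$ is $2^{\lfloor k/2\rfloor}(m/k)^k+O(m^{k-1})$. Its coefficients of degree less than $\ell$ are $O(m^{\lfloor k/2\rfloor})$, and $\lfloor k/2\rfloor\le k-1$. Now use (\ref{low}) and Claim \ref{prod}.

For the upper bound, fix $x_1<\dots<x_m$ in $[0,\rho]$. A \emph{change} of an admissible set $T$ is an index $1\le i<m$ such that exactly one of $x_i,x_{i+1}$ is in $T$. Call it \emph{inner} if both points lie in the same \emph{cell} $(c,c+1)$, where $c\in\{0,\dots,k\}$. Only $O(1)$ indices can be non-inner changes, and $T$ is determined by its changes and by whether $x_1\in T$. So only $O(m^{k-1})$ sets have fewer than $k$ inner changes.

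Let $T$ have $q$ changes, at least $k$ of them inner. Each gap between elements of $T$ accounts for two changes and a distance of at least $2$. A gap at an end of $X$ accounts for one change and a distance of at least $1$. Hence a point $x\in T$ with $c$ changes to its left satisfies
\[
c\le x\le c+\rho-q.
\]
Since $T$ has an inner change, it contains a non-integer, so $q<\rho$. Thus $q=k$ and all changes are inner. The point of $T$ at the $i$th change has $c\in\{i-1,i\}$ and lies in the cell $(c,c+1)$, and $c$ is even exactly when $x_1\in T$. Consequently the changes lie in the cells of one parity, with two in each such cell for $0<c<k$ and one for $c\in\{0,k\}$.

A cell with $w$ points offers at most $w$ choices for one change and at most $2(w/2)^2$ for two. Let $m_0$ and $m_1$ be the numbers of points in even and odd cells. By the inequality of arithmetic and geometric means, the number of sets $T$ with at least $k$ inner changes is at most
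\[
2^{\lfloor k/2\rfloor}\left(\Big(\frac{m_0}k\Big)^k+\Big(\frac{m_1}k\Big)^k\right)\le2^{\lfloor k/2\rfloor}\Big(\frac mk\Big)^k.
\]
With Claim \ref{red}, this completes the proof of the theorem.
\end{proof}

\begin{remark}\rm
One may prefer to count $0$ and $B$ as discontinuities of every $h$. With that convention, for $K\ge1$ and $2K<\rho<2K+2$ the growth function equals $1+\Phi_{2K}(m,\ell)$ for all $m\ge\ell$. Indeed, with $\gamma=1$ the wide points lie in $[1,\rho-1]$, which is a union of $K$ intervals of length less than $2$. So Claims \ref{prod} and \ref{win} give the upper bound. The first configuration in (\ref{ext}), with $x_i$ replaced by $x_i+i(\rho-2K)/(m+1)$, lies in $[1,\rho-1]$ and attains it.
\end{remark}

\end{document}
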